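# Sample Complexity for Regularized Optimal Transport against All Target Measures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Optimal transport goes back to Monge and Kantorovich and is now a standard way of comparing probability distributions. In applications these distributions are known through samples, and the empirical transport cost converges slowly in high dimension. Genevay et al. (2019) showed that an entropic penalty restores the rate $n^{-1/2}$. Ambrosio, Bergh, Freidling and Streck extended this to convex penalties with a smooth, strongly convex conjugate. Yang and Zhang (2025) and González-Sanz, Nutz and Stromme (2026) then reached penalties with a $C^1$ conjugate, which include all Tsallis entropies.

These last results concern two fixed measures and two independent samples. Often, however, the second measure depends on the first sample. It may be a fitted model, a barycenter, or the sample itself, as in the debiased divergence. The relevant quantity is then

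$$\mathcal E_n(\alpha)=\mathbb E\,\sup_{\beta}\big|\mathrm{OT}_\varepsilon(\hat\alpha_n,\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|,$$

with a supremum over all probability measures $\beta$ inside the expectation.

We prove that $\mathcal E_n(\alpha)=\mathcal O(n^{-1/2})$ for Hölder costs in every dimension, without any smoothness or strict convexity of the conjugate. We also find the dependence on $\varepsilon$. For instance, for the Tsallis entropy of order $q\ge1$, a cost of smoothness $s\in(0,2]$, $d>2s$ and $\varepsilon\le1$,

$$\mathcal E_n(\alpha)\le C\min\Big\{n^{-s/d},\ \varepsilon^{-\frac{d-2s}{2(s+(q-1)d)}}\,n^{-1/2}\Big\}.\tag{1}$$

A minimax lower bound matches this with no logarithmic gap. As a consequence, the same rate holds for the two-sample problem under arbitrary dependence between the samples, and for $q>1$ it is exactly optimal there too. Finally, for bounded costs on general spaces and conjugates with a Hölder derivative, we give a necessary and sufficient condition for $\mathcal E_n(\alpha)=\mathcal O(n^{-1/2})$.

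Section 2 sets up the problem and Section 3 reviews the known bounds. Section 4 estimates the metric entropy of the dual maximizers. Section 5 contains the upper bounds and Section 6 the lower bounds.

## 2 Regularized Optimal Transport

Throughout, $X$ and $Y$ are separable metric spaces and $c\colon X\times Y\to[0,1]$ is uniformly continuous. Other bounded ranges reduce to this one by shifting $c$ and rescaling $c$ and $\varepsilon$. We use the class of penalties of Di Marino and Gerolin (2020).

**Definition 2.1 (Regularized optimal transport).** Let $\Phi\colon[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, superlinear and $C^1$ on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$. For $\varepsilon>0$ and probability measures $\alpha,\beta$, set

$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\inf_\pi\int c\,d\pi+\varepsilon G(\pi),\qquad G(\pi)=\int\Phi\Big(\frac{d\pi}{d(\alpha\otimes\beta)}\Big)\,d(\alpha\otimes\beta).$$

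The infimum runs over the couplings $\pi\ll\alpha\otimes\beta$ of $\alpha$ and $\beta$.

**Example 2.2 (Tsallis entropies).** For $q\ge1$ let $\Phi_q$ be the penalty with $\Phi_q''(z)=z^{q-2}$. The case $q=1$ is entropic regularization and $q=2$ is quadratic regularization.

Let $\Psi(t)=\sup_{z\ge0}(zt-\Phi(z))$ and $\psi(t)=\varepsilon\Psi(t/\varepsilon)$. Both are finite, convex and nondecreasing, and $\Psi',\psi'$ denote their right derivatives. Since $\psi'(t)$ is the largest maximizer of $zt-\varepsilon\Phi(z)$,

$$\psi'(t)\ge z\iff t\ge\varepsilon\Phi'(z)\qquad(z>0).\tag{2}$$

**Theorem 2.3 (Duality; cf. Di Marino and Gerolin 2020).** *With $u,v$ ranging over bounded Borel functions,*

$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\sup_{u,v}\int u\,d\alpha+\int v\,d\beta-\int\psi\big(u(x)+v(y)-c(x,y)\big)\,d(\alpha\otimes\beta).$$

*Proof.* Keep the reference measure $\alpha\otimes\beta$ fixed and regard the minimal value as a function of the two marginal densities in $L^1(\alpha)\times L^1(\beta)$. This function is proper and convex. It is lower semicontinuous because superlinearity makes the sublevel sets of the objective weakly compact in $L^1$. Its conjugate at $(u,v)$ is $\int\psi(u+v-c)\,d(\alpha\otimes\beta)$. Apply the Fenchel–Moreau theorem at $(1,1)$. □

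For a probability measure $\beta$ and a Borel function $v\colon Y\to[0,1]$, define

$$u(x)=\min\Big\{t:\int\psi'(t+v(y)-c(x,y))\,d\beta(y)\ge1\Big\},\tag{3}$$

$$U_{\beta,v}(x)=\psi(-2)+\max_{t\in\mathbb R}\Big\{t-\int\psi(t+v(y)-c(x,y))\,d\beta(y)\Big\}.\tag{4}$$

The constant $\psi(-2)$ is a convenient normalization. By (2), $\psi'(t)\ge1$ exactly when $t\ge0$, so $u(x)\in[-1,1]$. The maximum in (4) is attained at $u(x)$. Shifting $t$ shows that

$$|U_{\beta,v}(x)-U_{\beta,v}(x')|\le\sup_y|c(x,y)-c(x',y)|\le1.$$

This equicontinuity makes the suprema in our upper bounds measurable.

**Lemma 2.4.** *For all $\alpha,\alpha',\beta$,*

$$|\mathrm{OT}_\varepsilon(\alpha',\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)|\le\sup_{v\colon Y\to[0,1]}\Big|\int U_{\beta,v}\,d(\alpha'-\alpha)\Big|.$$

*Proof.* In Theorem 2.3, replace $v$ by the best response to $u$, defined as in (3) with the variables exchanged. Its oscillation is at most $1$. After moving a constant from $v$ to $u$, we have $0\le v\le1$. Optimizing over $u$ gives

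$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\sup_{v\colon Y\to[0,1]}\int v\,d\beta+\int U_{\beta,v}\,d\alpha-\psi(-2).$$

The same formula holds for $\alpha'$, and the claim follows. □

## 3 Sample Complexity for Fixed Marginals

Let $\hat\alpha_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\alpha$, and define $\hat\beta_n$ likewise. Our starting point is the following result.

**Theorem 3.1 (Ambrosio et al., Theorem 5.4).** *Let $X,Y\subset\mathbb R^d$ be bounded and let $c,\Psi$ be smooth. Suppose that, on the interval of length $\mathcal O(1/\varepsilon)$ containing all possible dual arguments, $\Psi''\ge D_\varepsilon>0$ and the relevant higher derivatives are bounded by $C_\varepsilon$. For independent samples and a constant $\kappa=\kappa(c,X)$,*

$$\mathbb E|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)|=\mathcal O\bigg(\frac{1+\Psi'(\kappa/\varepsilon)}{\sqrt n}\Big(1+\Big(\frac{C_\varepsilon}{\varepsilon D_\varepsilon}\Big)^{\lfloor d/2\rfloor}\Big)\bigg).$$

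For $\Phi_q$ with $q>1$ the hypothesis fails when $\varepsilon$ is small, because $\Psi''$ vanishes on a half-line. Arguments based on smooth potentials, as in Mena and Niles-Weed (2019) and Groppe and Hundrieser (2024), are naturally uniform in $\beta$. When $\Psi$ has limited smoothness, however, they give exponents of $n$ that deteriorate with $d$ (Bayraktar, Eckstein and Zhang 2025).

Yang and Zhang (2025) and González-Sanz, Nutz and Stromme (2026) avoid this loss for strictly convex $\Phi$ and bounded costs. They expand around the optimal density of a fixed pair $(\alpha,\beta)$ and use independence of the samples. For $\Phi_q$ and Lipschitz costs, the latter authors obtain the rate

$$\varepsilon^{-d'/(2(1+(q-1)d'))}\,n^{-1/2}$$

for any $d'$ above the smaller Minkowski dimension of the two supports. For full-dimensional supports, (1) improves this exponent and adds the supremum over $\beta$.

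For the entropy and powers of the Euclidean distance, Leung, Okada and Wong (2026) prove the rate in (1) for fixed pairs, with a lower bound that matches up to logarithms. Thus the exponent for $q=1$ is theirs. Uniform bounds over targets with a bounded number of atoms appear in Portales, Pauwels and Cazelles (2025).

We will measure the regularity of the cost and the strength of the penalty as follows.

**Definition 3.2 (Smoothness).** Let $0<s\le2$. Condition $(H_s)$ holds if $Y\subset[0,1]^d$ and each $c(x,\cdot)$ extends to $\mathbb R^d$ with $s$-Hölder norm at most $L$. Here $s=1$ means $C^{0,1}$ and $s=2$ means $C^{1,1}$. We write $p=d/s$.

Nothing is required of $X$. After rescaling, a smooth cost restricted to bounded subsets of $\mathbb R^d$ satisfies $(H_2)$ in each variable.

**Definition 3.3 (Resolution).** For $k\ge1$, let $\mathcal R_k$ be the set of pairs $(\Phi,\varepsilon)$ such that

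$$\varepsilon\big(\Phi'(ez)-\Phi'(z)\big)\ge k^{-1/p}\quad\text{whenever } z\ge k\text{ and }\varepsilon\Phi'(ez)\le2.$$

**Example 3.4 (Arbitrary penalties).** Every pair $(\Phi,\varepsilon)$ lies in $\mathcal R_k$ for $k=\Psi'(2/\varepsilon)$, since the condition is then vacuous by (2).

**Example 3.5 (Regular penalties).** Call $\Phi$ *regular* if it is $C^2$ on $(0,\infty)$ and $\vartheta(z)=z\Phi''(z)$ is nondecreasing. Put

$$k_\varepsilon=\min\{k\ge1:\varepsilon\vartheta(k)\ge k^{-1/p}\}.$$

Since $\Phi'(ez)-\Phi'(z)\ge\vartheta(z)$, we have $(\Phi,\varepsilon')\in\mathcal R_{k_\varepsilon}$ for all $\varepsilon'\ge\varepsilon$. Each $\Phi_q$ is regular, with $k_\varepsilon=1\vee\varepsilon^{-d/(s+(q-1)d)}$.

## 4 Complexity of the Maximizers

In this section $(H_s)$ holds, and $C$ denotes constants depending only on $d,s,L$. Set

$$D=\lceil p\rceil+d+1,\qquad\gamma=\frac{2D+1}{D+1}<2.$$

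Let $\mathcal U_k$ consist of all functions $U_{\beta,v}$, for all $\beta$, $v$ and $(\Phi,\varepsilon)\in\mathcal R_k$. Let $\mathcal H(\delta)$ be the supremum, over probability measures $Q$ on $X$, of the logarithm of its $\delta$-covering number in $L^2(Q)$.

**Proposition 4.1.** *Let $0<\delta\le1$ and $\tau=k^{-1/p}$. If $p\ge2$, then*

$$\mathcal H(\delta)\le\begin{cases}C\delta^{-p},&\delta\ge\tau,\\ Ck\,(\tau/\delta)^\gamma,&\delta<\tau.\end{cases}$$

*If $p<2$, then $\mathcal H(\delta)\le C\delta^{-\gamma'}$ for some $\gamma'=\gamma'(d,s)<2$.*

The proof takes five lemmas and never differentiates a potential. We first encode $\Phi,\varepsilon,\beta,v$ in a single measure. We then bound its mass and approximate it by a measure with few atoms.

For $z=(y,b)\in Z:=Y\times[-3,2]$, put $f_z(x)=c(x,y)+b$. Given $U=U_{\beta,v}\in\mathcal U_k$ and $u$ from (3), define the *depth*

$$\operatorname{dep}(z)=\sup_x\,(u(x)-f_z(x))\le4.$$

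**Lemma 4.2.** *There is a finite measure $m$ on $\{\operatorname{dep}\ge0\}$ such that, for every $x$,*

$$U(x)=\max_{t\in\mathbb R}\Big\{t-\int(t-f_z(x))_+\,dm(z)\Big\},\qquad m\{z:f_z(x)<u(x)\}\le1.\tag{5}$$

*The maximum is attained at $u(x)$. Moreover $-3\le U\le1$ and $m(Z)\le ek+e\,m\{\operatorname{dep}\ge\tau\}$.*

*Proof.* Let $\nu$ be the measure on $[-2,2]$ with $\nu([-2,r])=\psi'(r)$. Then $\psi(t)=\psi(-2)+\int(t-r)_+\,d\nu(r)$ for $|t|\le2$. Let $m_0$ be the image of $\beta\otimes\nu$ under $(y,r)\mapsto(y,r-v(y))$. By (3) and (4),

$$U(x)=u(x)-\int(u(x)-f_z(x))_+\,dm_0,\qquad m_0\{f_z(x)<u(x)\}\le1\le m_0\{f_z(x)\le u(x)\}.$$

These relations persist for the restriction $m$ of $m_0$ to $\{\operatorname{dep}\ge0\}$. The inequalities say that $u(x)$ maximizes the concave function in (5). The bounds on $U$ follow from $f_z\ge-3$ and $|u|\le1$.

Let $S(y)=v(y)+\sup_x(u(x)-c(x,y))\in[-2,2]$. The image of $(y,r)$ has depth $S(y)-r$, so

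$$m(Z)=\int\psi'(S)\,d\beta,\qquad m\{\operatorname{dep}\ge\tau\}=\int\nu([-2,S-\tau])\,d\beta.$$

Suppose $w:=\psi'(S(y))/e\ge k$. By (2), $\varepsilon\Phi'(ew)\le S(y)\le2$. Definition 3.3 gives $0\le\varepsilon\Phi'(w)\le S(y)-\tau$, hence $\nu([-2,S(y)-\tau])\ge w$. Thus $\psi'(S)\le ek+e\,\nu([-2,S-\tau])$ everywhere. Integrate against $\beta$. □

The next lemma adapts the economical cap covering of Bárány and Larman (1988). Counting regions through a volume product follows an idea of Arya et al. (2019).

**Lemma 4.3.** *Let $a\colon X\to\mathbb R$ be bounded and $g_z=(a-f_z)_+$. For $0<t\le10$ and $0<\theta\le1$, the set $\{z:\|g_z\|_\infty\le t\}$ has a Borel partition into at most $Ct^{-p}\theta^{-D}$ cells, within each of which $\|g_z-g_{z'}\|_\infty\le\theta t$.*

*Proof.* **Reduction.** Put $w(y)=\sup_x(a(x)-c(x,y))$ and $h_x(y)=w(y)-a(x)+c(x,y)\ge0$. For $z=(y,b)$ we have $g_z(x)=(\|g_z\|_\infty-h_x(y))_+$. It therefore suffices to cover $Y$ by $Ct^{-p}\theta^{1-D}$ sets on which every $h_x\wedge t$ oscillates by at most $C\theta t$. Indeed, we can then split the range of $\|g_z\|_\infty$ into intervals of length $\theta t$ and rescale $\theta$. Since $z\mapsto g_z$ is continuous, taking closures and differences gives a Borel partition.

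For $0<\omega\le10$, convolution in $y$ with a symmetric mollifier gives a bounded cost $c_\omega$ with

$$|c-c_\omega|\le\omega,\qquad|\nabla_yc_\omega|,\ \|\nabla_y^2c_\omega\|\le\Lambda_\omega:=C\omega^{1-2/s},\qquad\Lambda_\omega\ge10.\tag{6}$$

Take $\omega=\theta t$. Replacing $c$ by $c_\omega$ changes each $h_x$ by at most $2\theta t$. Now divide $a$, $c_\omega$ and $t$ by $\Lambda_\omega$, and note that $\theta^{-d}(\Lambda_\omega/t)^{d/2}\le Ct^{-p}\theta^{1-D}$. We may thus assume $|\nabla_yc|,\|\nabla_y^2c\|\le1$ and $t\le1$, and we need a cover by $C\theta^{-d}t^{-d/2}$ sets.

**A pseudometric.** The function $W(y)=w(y)+|y|^2$ is $1$-strongly convex on $\mathbb R^d$. Let $\mathcal S$ be the family of all nonnegative functions $W-\ell$ with $\ell\in C^2$ and $0\preceq\nabla^2\ell\preceq3I$. It contains every $h_x$. It also contains every $\Gamma(\cdot,\xi)$, where

$$\Gamma(y,\xi)=W(y)+W^*(\xi)-y\cdot\xi$$

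and $W^*$ is the convex conjugate. Define

$$\varrho(y,y')=\sup_{h\in\mathcal S}\Big|\log\frac{h(y)+t}{h(y')+t}\Big|,$$

$$B_y=\{\zeta:W(y+\zeta)+W(y-\zeta)-2W(y)\le t\},\qquad K_y=\{\xi:\Gamma(y,\xi)\le t\}.$$

Let $\zeta\in B_y$ and $h\in\mathcal S$. Then $|\zeta|^2\le t$ and $h(y+\zeta)+h(y-\zeta)\le2h(y)+t$. As $h\ge0$, it follows that $h(y\pm\zeta)-h(y)\le h(y)+t$. The function $r\mapsto h(y+r\zeta)+\frac32r^2|\zeta|^2$ is convex, so

$$|h(y+r\zeta)-h(y)|\le4|r|\,(h(y)+t)\qquad(|r|\le1).$$

Consequently $y+\frac\theta{16}B_y$ lies within $\varrho$-distance $\theta/2$ of $y$.

**A volume product.** We claim that $|B_y|\,|K_y|\ge t^d/C$. Fix $\xi_0\in\partial W(y)$ and $\zeta\notin B_y$. After possibly changing the sign of $\zeta$, we have $W(y+\zeta)-W(y)-\xi_0\cdot\zeta>t/2$. Take $\xi_1\in\partial W(y+\zeta)$ and set $A=(\xi_1-\xi_0)\cdot\zeta$. Then $0\le\Gamma(y,\xi_1)<A-t/2$. By convexity, $K_y$ contains both $\xi_0$ and $\xi_0+\frac t{2A}(\xi_1-\xi_0)$. Hence $\xi\mapsto\xi\cdot\zeta$ oscillates by at least $t/2$ on $K_y$.

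The set $K_y$ is a convex body. By John's theorem, a translate of it lies between $E$ and $dE$ for some centered ellipsoid $E$. Therefore $B_y$ contains the interior of $\frac t{4d}E^\circ$, where $E^\circ$ is the polar body. The claim follows because $|E||E^\circ|$ depends only on $d$.

**Packing.** Let $y_1,\dots,y_N\in Y$ have pairwise $\varrho$-distances greater than $\theta$. The sets $(y_i+\frac\theta{16}B_{y_i})\times K_{y_i}$ are disjoint and have volume at least $\theta^dt^d/C$. Since $2e^{1/2}-1<3$, they lie in

$$\Omega=\{(y,\xi):|y|\le\sqrt d+1,\ \Gamma(y,\xi)\le3t\}.$$

On $\Omega$ we have $\xi\cdot\zeta\le W(y+\zeta)-W(y)+3t$ for all unit vectors $\zeta$. As $w$ is $1$-Lipschitz, this gives $|\xi|\le C$. If two points of $\Omega$ satisfy $y+\xi=y'+\xi'$, then

$$6t\ge\Gamma(y,\xi)+\Gamma(y',\xi')=\Gamma(y,\xi')+\Gamma(y',\xi)+|y-y'|^2\ge|y-y'|^2.$$

Fubini's theorem in Minty's coordinates $(y,y+\xi)$ yields $|\Omega|\le Ct^{d/2}$. Hence $N\le C\theta^{-d}t^{-d/2}$. The closed $\varrho$-balls of radius $\theta$ around a maximal such family cover $Y$, and on each of them every $h\wedge t$ oscillates by at most $C\theta t$. □

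**Lemma 4.4.** *The measure of Lemma 4.2 satisfies $m\{\operatorname{dep}\ge t\}\le Ct^{-p}$ for all $t>0$. In particular, $m(Z)\le Ck$.*

*Proof.* We may assume $t\le4$. Apply Lemma 4.3 with $a=u$, radius $2t$ and $\theta=1/4$. If a cell contains a point $z$ of depth at least $t$, choose $x$ with $g_z(x)>t/2$. Then $f_{z'}(x)<u(x)$ for all $z'$ in that cell, so the cell has mass at most $1$ by (5). Thus $m\{t\le\operatorname{dep}\le2t\}\le Ct^{-p}$. Sum over $t,2t,4t,\dots$. The last assertion follows from Lemma 4.2 and $\tau^{-p}=k$. □

The next step transfers a net from $Y$ to $X$ by the $c$-transform, as in Hundrieser, Staudt and Munk (2024).

**Lemma 4.5.** *For $0<\lambda\le1$ there is a family $\mathcal A_\lambda$ of at most $\exp(C\lambda^{-p})$ bounded continuous functions on $X$ with the following property. For every $u\colon X\to[-1,1]$, some $a\in\mathcal A_\lambda$ satisfies $a\ge u$ and*

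$$\sup_x(a(x)-c(x,y))\le\sup_x(u(x)-c(x,y))+\lambda\qquad(y\in Y).$$

*Proof.* Put $w_u(y)=\sup_x(u(x)-c(x,y))$. By (6) with $\omega=\lambda/4$, the function $w_u+\Lambda_\omega|\cdot|^2$ is within $\lambda/4$ of a convex function on $[0,1]^d$ whose supremum norm and Lipschitz constant are at most $C\Lambda_\omega$. By Bronshtein (1976), these convex functions have a uniform $\lambda/4$-net of log-cardinality at most $C(\Lambda_\omega/\lambda)^{d/2}\le C\lambda^{-p}$.

Shifting the net, we obtain a family of that size containing, for every $u$, a function $w'$ with $w_u\le w'\le w_u+\lambda$ on $Y$. Take $a(x)=\inf_{y\in Y}(c(x,y)+w'(y))$. □

For such an $a$, let $g_z=(a-f_z)_+$ and define

$$H_m(x,r)=m\{z:g_z(x)>r\},\qquad T_m(x)=\int_0^\infty1\wedge H_m(x,r)\,dr.$$

Since $a\ge u$, we may restrict (5) to $t=a(x)-r$ with $r\ge0$. As $H_m$ is nonincreasing in $r$,

$$U(x)=a(x)-\min_{r\ge0}\Big\{r+\int_r^\infty H_m(x,r')\,dr'\Big\}=a(x)-T_m(x).\tag{7}$$

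We approximate $T_m$ by a stratified form of Maurey's sampling argument, cf. Makovoz (1996). The truncation at $1$ keeps the error independent of the total mass.

**Lemma 4.6.** *Fix a bounded continuous $a$, numbers $t_0,\dots,t_J\in(0,10]$ and integers $R_j\ge1$. Consider all measures $m=\sum_jm_j$, where $m_j$ is carried by $\{\|g_z\|_\infty\le t_j\}$ and has mass at most $Ct_j^{-p}$. For every $Q$, the functions $T_m$ have an $L^2(Q)$-net with*

$$\text{radius }\ 10\sum_jt_jR_j^{-(D+1)/2}\qquad\text{and log-cardinality at most }\ C\sum_jt_j^{-p}R_j^{D+1/2}.$$

*Proof.* For each $j$, write $t=t_j$ and $R=R_j$ and perform three steps, with all random choices independent.

1. Take the partition of Lemma 4.3 with $\theta=1/R$. In each cell $B$ of positive mass, draw $\lceil R^Dm_j(B)\rceil$ points from the normalized restriction of $m_j$. Give them equal weights with sum $m_j(B)$. Each weight is at most $R^{-D}$.
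2. Round each weight randomly and without bias to an adjacent multiple of $R^{-D-1}$.
3. Move each point to a fixed representative of its cell in the partition with $\theta=R^{-D-1}$.

There are at most $N=\lceil Ct^{-p}R^D\rceil$ points, placed among at most $CNR^{D^2}$ sites. Their weights add up to at most $2NR$ rounding units. The number of outcomes is therefore at most

$$\binom{\lceil CNR^{D^2}\rceil+N}{N}\binom{2NR+N}{N}\le\exp(CN\log(2R))\le\exp(Ct^{-p}R^{D+1/2}).$$

This gives the cardinality bound.

Let $\tilde m=\sum_j\tilde m_j$ be the measure after step 2, so that $\mathbb E\tilde m=m$. Fix $x$, write $H(r)=H_m(x,r)$ for $r\in\mathbb R$, and put $\omega_j=t_j/R_j$. Let $V_j(r)$ be the variance of $H_{\tilde m_j}(x,r)$. It vanishes for $r\ge t_j$.

A sampled point with weight $w$ and indicator $I=\mathbf 1\{g_z(x)>r\}$ contributes at most $w^2\operatorname{Var}I+wR_j^{-D-1}\mathbb EI$ to $V_j(r)$. Moreover $\operatorname{Var}I\le\mathbb EI$, and $\operatorname{Var}I=0$ unless $g_z(x)\in(r-\omega_j,r+\omega_j]$ on the entire cell. Hence

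$$V_j(r)\le R_j^{-D}\min\{H(r),\,H(r-\omega_j)-H(r+\omega_j)\}+R_j^{-D-1}H(r).$$

The interval $[H(r+\omega_j),H(r-\omega_j)]\cap[0,2H(r)]$ has length at least this minimum. Integrating $(1+w)^{-2}$ over it shows that the minimum is at most

$$4(1+H(r))^2\big(F(r-\omega_j)-F(r+\omega_j)\big),\qquad F=\frac H{1+H}.$$

Since $F$ is monotone with values in $[0,1]$, the last difference has integral at most $2\omega_j$. Thus

$$\int_0^{t_j}\frac{V_j(r)}{(1+H(r))^2}\,dr\le9\,t_jR_j^{-D-1}.$$

For $A,H\ge0$ we have $|1\wedge A-1\wedge H|\le3|A-H|/(1+H)$, as one checks separately for $H\le2$ and $H>2$. The inequalities of Minkowski and Cauchy–Schwarz now give

$$\big(\mathbb E|T_{\tilde m}(x)-T_m(x)|^2\big)^{1/2}\le3\sum_j\int_0^{t_j}\frac{\sqrt{V_j}}{1+H}\,dr\le9\sum_jt_jR_j^{-(D+1)/2}.$$

Integrating the square against $Q$ shows that some outcome satisfies this bound in $L^2(Q)$. Step 3 changes each $g_z$ by at most $\max_jt_jR_j^{-D-1}$ uniformly. By a shift of $r$, it changes $T_{\tilde m}$ by at most the same amount. □

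*Proof of Proposition 4.1.* Let $\lambda=\delta\vee\tau$ if $p\ge2$, and $\lambda=\delta$ otherwise. Given $U\in\mathcal U_k$, choose $m$ by Lemma 4.2 and $a\in\mathcal A_\lambda$ by Lemma 4.5. Then $\|g_z\|_\infty\le\operatorname{dep}(z)+\lambda\le5$ for $m$-almost every $z$.

Put $t_j=2^{j+1}\lambda$ and let $J$ be the first index with $t_J\ge5$. Let $m_0$ be the restriction of $m$ to $\{\|g_z\|_\infty\le t_0\}$. For $j\ge1$, let $m_j$ be its restriction to $\{t_{j-1}<\|g_z\|_\infty\le t_j\}$. On this set the depth is at least $t_j/4$, so $m_j(Z)\le Ct_j^{-p}$ by Lemma 4.4.

If $\lambda=\tau$, the same lemma gives $m_0(Z)\le Ck\le Ct_0^{-p}$. Otherwise $\lambda=\delta$ and we discard $m_0$, which changes $T_m$ by at most $t_0=2\delta$.

Apply Lemma 4.6 with $R_j=\lceil((j+1)^2t_j/\delta)^{2/(D+1)}\rceil$ and take the union over $a\in\mathcal A_\lambda$. By (7), we obtain a $C\delta$-net of $\mathcal U_k$ with log-cardinality at most

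$$C\lambda^{-p}+C\delta^{-\gamma}\sum_{j=0}^J(j+1)^{2\gamma}t_j^{\gamma-p}.$$

If $p\ge2$, then $p>\gamma$ and this is at most $C\lambda^{\gamma-p}\delta^{-\gamma}$. If $p<2$, it is at most $C\delta^{-\gamma'}$ for any fixed $\gamma'\in(p\vee\gamma,2)$. Rescaling $\delta$ finishes the proof. □

## 5 Uniform Sample Complexity for General Regularization Functions

We use the following standard facts. The $\sigma_i$ and $\sigma_{iI}$ are independent uniform signs.

**Proposition 5.1.**

*(i) (Symmetrization and Dudley's bound; see Wainwright 2019.) Let $\mathcal U$ be an equicontinuous class of functions bounded by $3$, with $L^2(Q)$-entropy at most $\mathcal H$ for every $Q$. For $0\le\delta_0\le1$,*

$$\mathbb E\sup_{U\in\mathcal U}\Big|\int U\,d(\hat\alpha_n-\alpha)\Big|\le C\delta_0+\frac C{\sqrt n}\int_{\delta_0}^3\sqrt{1+\mathcal H(\delta)}\,d\delta.$$

*(ii) (Maurer 2016.) Let $h_i$ be real-valued and $F_i=(F_{iI})_I$ be $\mathbb R^N$-valued functions on a set, with $|h_i(w)-h_i(w')|\le\|F_i(w)-F_i(w')\|_2$. Then*

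$$\mathbb E\sup_w\sum_i\sigma_ih_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_{i,I}\sigma_{iI}F_{iI}(w).$$

Define

$$\rho_n(k)=\frac1{\sqrt n}\cdot\begin{cases}1,&d<2s,\\1+\log(k\wedge n),&d=2s,\\(k\wedge n)^{1/2-s/d},&d>2s.\end{cases}$$

We can now prove the main result.

**Theorem 5.2.** *Assume $(H_s)$. There is $C=C(d,s,L)$ such that, for all $\alpha$, $n\ge1$ and $k\ge1$,*

$$\mathbb E\sup_{(\Phi,\varepsilon)\in\mathcal R_k}\ \sup_\beta\big|\mathrm{OT}_\varepsilon(\hat\alpha_n,\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\le C\rho_n(k).$$

*In particular, $\mathcal E_n(\alpha)\le C\rho_n(\Psi'(2/\varepsilon))$ for every penalty, and $\mathcal E_n(\alpha)\le C\rho_n(k_\varepsilon)$ for every regular penalty.*

*Proof.* By Lemma 2.4, it suffices to apply Proposition 5.1(i) to $\mathcal U_k$, using Proposition 4.1. If $p<2$, the entropy integral from $0$ is bounded. If $p\ge2$ and $k\le n$, take $\delta_0=0$. The integral is at most

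$$C\sqrt k\int_0^\tau(\tau/\delta)^{\gamma/2}\,d\delta+C\int_\tau^3\delta^{-p/2}\,d\delta\le C\sqrt n\,\rho_n(k),$$

because $\gamma<2$ and $\tau=k^{-1/p}$. If $p\ge2$ and $k>n$, take $\delta_0=n^{-1/p}\ge\tau$ and use only $\mathcal H(\delta)\le C\delta^{-p}$. □

Example 3.5 now gives (1). The supremum over $\mathcal R_k$ also allows the penalty and its strength to be chosen from the data.

**Corollary 5.3.** *Suppose $(H_s)$ holds in each of the two variables and $(\Phi,\varepsilon)\in\mathcal R_k$. Let each sample be i.i.d., with arbitrary dependence between the two. Then*

$$\mathbb E|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)|\le C\rho_n(k).$$

*The same bound holds for the debiased divergence $\mathrm{OT}_\varepsilon(\alpha,\beta)-\frac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\frac12\mathrm{OT}_\varepsilon(\beta,\beta)$ when $X=Y$.*

*Proof.* Insert $\mathrm{OT}_\varepsilon(\alpha,\hat\beta_n)$ and apply Theorem 5.2 in each variable. The self-transport terms are the case of two identical samples. □

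In the setting of Theorem 3.1, with the cost normalized to $[0,1]$ and $d\ge5$, the prefactor of $n^{-1/2}$ is therefore at most $C\Psi'(2/\varepsilon)^{1/2-2/d}$. The constants $C_\varepsilon,D_\varepsilon$ and the independence of the two samples are no longer needed.

We next drop $(H_s)$. For a Dirac target, $\mathrm{OT}_\varepsilon(\alpha,\delta_y)=\int c(\cdot,y)\,d\alpha$. Hence $\mathcal E_n(\alpha)$ is at least

$$\mathcal E_n^0(\alpha)=\mathbb E\sup_y\Big|\int c(\cdot,y)\,d(\hat\alpha_n-\alpha)\Big|.$$

At fixed $\varepsilon$, these targets essentially determine the rate.

**Theorem 5.4.** *Let $X,Y,c$ be as in Section 2. If $\Psi'$ is locally Hölder continuous with some positive exponent, then for all $\alpha$ and $n$,*

$$\mathcal E_n^0(\alpha)\le\mathcal E_n(\alpha)\le C_{\Phi,\varepsilon}\big(\mathcal E_n^0(\alpha)+n^{-1/2}\big).$$

*Thus $\mathcal E_n(\alpha)=\mathcal O(n^{-1/2})$ if and only if $\mathcal E_n^0(\alpha)=\mathcal O(n^{-1/2})$. For arbitrary $\Phi$, the displayed inequalities hold with $C_{\Phi,\varepsilon}$ replaced by $C\Psi'(2/\varepsilon)(1+\log n)^{3/2}$, where $C$ is universal.*

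*Proof.* Let $U$ range over the functions $U_{\beta,v}$, and fix one of them, $U_0$. With $Z_U=\int U\,d(\hat\alpha_n-\alpha)$, we have

$$\sup_U|Z_U|\le|Z_{U_0}|+\sup_U(Z_U-Z_{U_0})+\sup_U(Z_{U_0}-Z_U).$$

Lemma 2.4 and symmetrization give

$$\mathcal E_n(\alpha)\le n^{-1/2}+\frac4n\,\mathbb E\sup_U\sum_i\sigma_iU(X_i).\tag{8}$$

Put $M=\psi'(2)\ge1$ and $J=1+\lceil\log_2n\rceil$. For $|t|\le1$, interpolate $r\mapsto\psi(t+r)$ linearly on the grid of mesh $2^{1-J}$ in $[-1,1]$. The error is at most $M/n$. The interpolant has the Faber–Schauder expansion

$$\psi(t-1)+b_*(t)\varphi_*(r)+\sum_{j=0}^{J-1}\ \sum_{|I|=2^{1-j}}b_I(t)\varphi_I(r).$$

Here $\varphi_*(r)=r+1$, $|b_*|\le M$, and $\varphi_I$ is the tent with slopes $\pm1$ on the dyadic interval $I$. The coefficient $b_I(t)$ is half the difference of the means of $\psi'(t+\cdot)$ on the two halves of $I$. Let $\omega_j$ be the largest increment of $\psi'$ over a subinterval of $[-2,2]$ of length $2^{1-j}$. Monotonicity of $\psi'$ gives $\sum_{|I|=2^{1-j}}b_I(t)^2\le M\omega_j$.

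Define $U^J$ by using the interpolant in (4) and maximizing over $|t|\le1$. Then $|U^J-U|\le M/n$. Choose weights $\lambda_*=1$ and $\lambda_I=\lambda_j>0$ on level $j$, and put

$$F_I(x)=\lambda_I\int\varphi_I(v(y)-c(x,y))\,d\beta(y),\qquad A^2=M^2+M\sum_{j<J}\frac{\omega_j}{\lambda_j^2},\qquad B=1+\sum_{j<J}\lambda_j.$$

For two choices of $(\beta,v)$, Cauchy–Schwarz gives $|U^J(x)-\tilde U^J(x)|\le A\|F(x)-\tilde F(x)\|_2$. Apply Proposition 5.1(ii) and bound the average over $\beta$ by a supremum:

$$\mathbb E\sup_U\sum_i\sigma_iU^J(X_i)\le\sqrt2A\,\mathbb E\sup_{b\in[0,1],\,y}\sum_i\xi_i(b-c(X_i,y)),\qquad\xi_i=\sum_I\sigma_{iI}\lambda_I\varphi_I.$$

The $\xi_i$ are independent and symmetric. They are $B$-Lipschitz because tents on one level do not overlap. We may therefore multiply them by fresh signs, condition on the $\xi_i$, and apply Proposition 5.1(ii) with $N=1$. The right side is then at most

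$$2AB\,\mathbb E\sup_{b,y}\sum_i\sigma_i(b-c(X_i,y))\le2AB\big(\sqrt n+2n\,\mathcal E_n^0(\alpha)\big),$$

where the last step is desymmetrization. By (8), $\mathcal E_n(\alpha)\le CAB(\mathcal E_n^0(\alpha)+n^{-1/2})$.

If $\omega_j=\mathcal O(2^{-\kappa j})$ for some $\kappa>0$, the weights $\lambda_j=2^{-\kappa j/3}$ keep $AB$ bounded in $n$. In general, $\lambda_j=1$ gives $AB\le M(J+1)^{3/2}$. □

Every $\Phi_q$ satisfies the Hölder condition. For example, for the squared distance on a bounded subset of a separable Hilbert space, $\mathcal E_n^0(\alpha)$ is controlled by the errors in the sample means of $x$ and $|x|^2$. The uniform rate is then $n^{-1/2}$ even in infinite dimension.

## 6 Optimality of the Rates

In this section $X=Y=[0,d^{-1/2}]^d$ and $c(x,y)=|x-y|^s$ with $0<s\le2$, so $(H_s)$ holds in each variable. The penalty $\Phi$ is regular. As is customary, we perturb the masses of pairs of atoms; see Leung, Okada and Wong (2026) for the entropic case. Here we let the target vary as well.

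Let $N$ be a $d$-th power of an integer. Divide the cube into $N$ cubes of side $h=d^{-1/2}N^{-1/d}$. In cube $i$, place points $x_i^+,x_i^-$ symmetrically about the center at distance $\ell=bh$ from each other, where $b\le1/4$. For $\sigma\in\{\pm1\}^N$ and $0<\eta\le1/2$, set

$$\alpha_\sigma=\frac1{2N}\sum_i\big[(1+\eta\sigma_i)\delta_{x_i^+}+(1-\eta\sigma_i)\delta_{x_i^-}\big],\qquad\beta_\sigma=\frac1N\sum_i\delta_{x_i^{\sigma_i}}.$$

Regularity gives $\Phi'(z)\ge-\vartheta(1)\log(1/z)$ for $z\le1$, so $\Phi(0)<\infty$. The function $\Theta(z)=(\Phi(z)-\Phi(0))/z=\int_0^1\Phi'(zr)\,dr$ is nondecreasing, and

$$\Theta(N)-\Theta(Nt)\le\vartheta(N)\log(1/t)\qquad(0<t\le1).\tag{9}$$

**Lemma 6.1.** *There is $b=b(d,s)>0$ with the following property. Suppose $N=1$ or $\varepsilon\vartheta(N)\le\ell^s$. If $\sigma,\sigma'$ differ in at least $N/4$ coordinates, then*

$$\mathrm{OT}_\varepsilon(\alpha_\sigma,\beta_{\sigma'})-\mathrm{OT}_\varepsilon(\alpha_{\sigma'},\beta_{\sigma'})\ge\eta\ell^s/8.$$

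*Proof.* Write $y_j=x_j^{\sigma'_j}$. Let $\pi$ be optimal for $(\alpha_\sigma,\beta_{\sigma'})$, let $\pi_j(x)$ be the conditional probability of $y_j$ given $x$, and let $E=\int c\,d\pi$. Then

$$G(\pi)=\Phi(0)+\int\sum_j\pi_j\,\Theta(N\pi_j)\,d\alpha_\sigma.$$

Compare $\pi$ with the coupling that sends cube $i$ to $y_i$. By (9),

$$E\le\ell^s+\varepsilon\vartheta(N)\int\sum_j\pi_j\log\frac1{\pi_j}\,d\alpha_\sigma.$$

The Gibbs variational inequality gives

$$\sum_j\pi_j\log\frac1{\pi_j}\le h^{-s}\sum_j\pi_j\,c(x,y_j)+\log\sum_je^{-c(x,y_j)/h^s}.$$

The last term is at most $C(d,s)$, since each cube contains one $y_j$. Hence $E\le\ell^s+b^sE+C\ell^s$. For $b^s\le1/2$ we get $E\le C_1\ell^s$, with $C_1$ independent of $b$. This also holds when $N=1$, since the entropy term then vanishes.

For each $i$ with $\sigma_i\ne\sigma_i'$, move mass $\eta/N$ from $x_i:=x_i^{\sigma_i}$ to $y_i$, keeping the conditional law attached to that mass. The result couples $\alpha_{\sigma'}$ and $\beta_{\sigma'}$, and $G$ does not increase, by convexity of $\Phi$.

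For $j\ne i$ we have $|x_i-y_j|\ge h/2$, so $\ell\le2b|x_i-y_j|$ and $c(y_i,y_j)\le(1+5b)\,c(x_i,y_j)$. Thus for all $j$, including $j=i$,

$$c(x_i,y_j)-c(y_i,y_j)\ge\ell^s-b'c(x_i,y_j),\qquad b'=5b+(2b)^s.$$

Since $\alpha_\sigma(\{x_i\})\ge1/(2N)$, the transport cost drops by at least $\eta(\ell^s/4-2b'E)$. Choose $b$ so that $2b'C_1\le1/8$. □

**Theorem 6.2.** *Let $d\ne2s$. For every regular $\Phi$, every $\varepsilon>0$ and every $n\ge1$,*

$$C^{-1}\rho_n(k_\varepsilon)\le\inf_{\hat F}\sup_\alpha\mathbb E\sup_\beta\big|\hat F(\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\le C\rho_n(k_\varepsilon).$$

*The infimum is over all estimators based on $X_1,\dots,X_n$, and $C$ depends only on $d,s$.*

*Proof.* The upper bound is Theorem 5.2. For the lower bound, take $N=1$ if $d<2s$. Otherwise let $N$ be the largest $d$-th power not exceeding $1\vee\big((b/\sqrt d)^d(k_\varepsilon\wedge n)\big)$, so that $N\asymp k_\varepsilon\wedge n$. If $N>1$, then $k_\varepsilon>1$ and

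$$\varepsilon\vartheta(N)\le\varepsilon\vartheta(k_\varepsilon)=k_\varepsilon^{-s/d}\le\ell^s.$$

So Lemma 6.1 applies in all cases.

The Gilbert–Varshamov bound provides at least $2\vee e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. The corresponding functions $\mathrm{OT}_\varepsilon(\alpha_\sigma,\cdot)$ are $\eta\ell^s/8$-separated in supremum norm. Also $\mathrm{KL}(\alpha_\sigma^{\otimes n}\|\alpha_{\sigma'}^{\otimes n})\le4n\eta^2$. Take $\eta$ to be a small absolute multiple of $\sqrt{N/n}$. Fano's inequality, or Le Cam's two-point bound when $N$ is bounded (Tsybakov 2009, Chapter 2), gives a risk of order at least $\eta\ell^s\asymp N^{1/2-s/d}n^{-1/2}$. □

For the sparse Tsallis penalties, Corollary 5.3 is exactly optimal as well, although only one number is estimated.

**Theorem 6.3.** *Let $\Phi=\Phi_q$ with $q>1$, and let $d>2s$. For all $\varepsilon>0$ and $n\ge1$,*

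$$\inf_{\hat T}\sup\ \mathbb E|\hat T-\mathrm{OT}_\varepsilon(\alpha,\beta)|\asymp\rho_n(k_\varepsilon),$$

*with constants depending only on $d,s,q$. The supremum runs over $\alpha,\beta$ and all joint laws of the two samples with marginals $\alpha^{\otimes n}$ and $\beta^{\otimes n}$.*

*Proof.* Only the lower bound remains. If $k_\varepsilon\wedge n$ is below a constant, it follows from Lemma 6.1 with $N=1$ and the two-point bound. Otherwise we can choose $N\asymp k_\varepsilon\wedge n$ with $N\le n$ and

$$6\varepsilon A\le\ell^s,\qquad A:=\Phi'(4N)-\Phi'(0)=\frac{(4N)^{q-1}}{q-1}.$$

Put $K=2N$, $V=\varepsilon(\Phi(0)+\Theta(K))$ and $\eta^2=N/(80n)$.

**Separation.** We have $z\Theta'(z)=\Phi'(z)-\Theta(z)\le A$ for $z\le2K$. The identity coupling therefore gives

$$\mathrm{OT}_\varepsilon(\alpha_\sigma,\alpha_\sigma)\le\varepsilon\Phi(0)+\varepsilon\Theta\Big(\frac K{1-\eta}\Big)\le V+2\eta\varepsilon A.$$

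Any coupling of $\alpha_\sigma$ and $\alpha_{-\sigma}$ has off-diagonal mass $\mu\ge\eta$, and so has cost at least $\mu\ell^s$. The diagonal has product measure $(1-\eta^2)/K$. Bound $\Phi$ from below by its tangent at $K$ on the diagonal and by its tangent at $0$ elsewhere. This gives

$$G\ge\Phi(0)+(1-\eta^2)\Theta(K)+\eta^2\Phi'(K)-\mu\big(\Phi'(K)-\Phi'(0)\big)\ge V/\varepsilon-\mu A.$$

Thus $\mathrm{OT}_\varepsilon(\alpha_\sigma,\alpha_{-\sigma})\ge V+\eta(\ell^s-\varepsilon A)$. The two families of values are separated by at least $\eta\ell^s/2$.

**Indistinguishability.** Consider a Poisson process of intensity $10n\,\alpha_\sigma$. Let $P_\pm$ be the law of its two counts in cube $i$ when $\sigma_i=\pm1$. Then $\mathrm{KL}(P_+\|P_-)\le40n\eta^2/N=1/2$. By Pinsker's inequality, we can write $P_\pm=(1-t)R+tS_\pm$ with probability measures $R,S_\pm$ and $t\le1/2$. For signs $a,a'$, the measure

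$$Q_{aa'}=(1-2t)R\otimes R+t\,S_a\otimes R+t\,R\otimes S_{a'}$$

couples $P_a$ and $P_{a'}$. These couplings satisfy $Q_{++}+Q_{--}=Q_{+-}+Q_{-+}$.

Draw the counts of the two processes independently across cubes. Use $Q_{\sigma_i,\sigma_i}$ for the pair $(\alpha_\sigma,\alpha_\sigma)$ and $Q_{\sigma_i,-\sigma_i}$ for the pair $(\alpha_\sigma,\alpha_{-\sigma})$. List the points of each process in random order and keep the first $n$, adding fresh draws if there are too few. Given $\sigma$, each resulting sample is i.i.d. with the required law.

For uniformly random $\sigma$, the counts have the same joint law in the two cases. By Chebyshev's inequality, fresh draws are needed with probability at most $20/81<1/4$. The two mixtures of data laws are therefore within total variation distance $1/4$. Le Cam's bound gives a risk of order at least $\eta\ell^s\asymp\rho_n(k_\varepsilon)$. □

Two questions are not settled here. When $d=2s$, our upper bound exceeds the lower bound $n^{-1/2}$ by a logarithm. Also, the proof of Theorem 6.3 uses dependence between the samples, so it does not determine the minimax risk for a single value from independent samples.

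## References

Ambrosio, V., B. Bergh, T. Freidling and L. Streck. "Sample Complexity for Regularized Optimal Transport". Manuscript, University of Cambridge.

Arya, R., S. Arya, G. D. da Fonseca and D. M. Mount (2019). "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes". arXiv:1910.14459.

Bárány, I. and D. G. Larman (1988). "Convex bodies, economic cap coverings, random polytopes". In: *Mathematika* 35.

Bayraktar, E., S. Eckstein and X. Zhang (2025). "Stability and sample complexity of divergence regularized optimal transport". In: *Bernoulli* 31. arXiv:2212.00367.

Bronshtein, E. M. (1976). "ε-entropy of convex sets and functions". In: *Siberian Math. J.* 17.

Di Marino, S. and A. Gerolin (2020). "Optimal Transport losses and Sinkhorn algorithm with general convex regularization". arXiv:2007.00976.

Genevay, A., L. Chizat, F. Bach, M. Cuturi and G. Peyré (2019). "Sample Complexity of Sinkhorn Divergences". In: *PMLR* 89.

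González-Sanz, A., M. Nutz and A. J. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Groppe, M. and S. Hundrieser (2024). "Lower complexity adaptation for empirical entropic optimal transport". In: *J. Mach. Learn. Res.* 25.

Hundrieser, S., T. Staudt and A. Munk (2024). "Empirical optimal transport between different measures adapts to lower complexity". In: *Ann. Inst. H. Poincaré Probab. Statist.* 60.

Leung, P. K., R. Okada and S. L.-H. Wong (2026). "Minimax estimation in entropic optimal transport". arXiv:2612.36049.

Makovoz, Y. (1996). "Random approximants and neural networks". In: *J. Approx. Theory* 85.

Maurer, A. (2016). "A vector-contraction inequality for Rademacher complexities". In: *Algorithmic Learning Theory*.

Mena, G. and J. Niles-Weed (2019). "Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem". arXiv:1905.11882.

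Portales, L., E. Pauwels and E. Cazelles (2025). "Sample complexity of optimal transport barycenters with discrete support". arXiv:2505.21274.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Yang, J. and Y. Zhang (2025). "General Divergence Regularized Optimal Transport: Sample Complexity and Central Limit Theorems". arXiv:2510.02489.
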